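# Polylogarithmic Stable Regret without Preference Gaps in Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in matching markets where players have linear utilities over changing arm contexts, and each player competes with the player-optimal stable matching of every round. Misjudging one player's near-tie can cost another player a constant. When near-ties occur at their natural frequency, the best known regret for stochastic contexts is $\tilde O(T^{2/3})$, which is minimax optimal. For adversarial contexts, only an approximate benchmark has been attained.

We show that the *exact* regret of every player can be *polylogarithmic*, even against an adaptive adversary, provided that contexts are slightly perturbed and no two preference vectors are parallel. Every algorithm must make $\Omega(\sqrt T)$ costly mistakes in this setting. Ours repays the players harmed, without money, through the way it resolves later near-ties. For stochastic contexts with no perturbation, a pessimistic form of deferred acceptance has regret $O(\sqrt{T\log T})$ in every fixed market satisfying the margin condition of prior work. This rate is optimal up to logarithmic factors.

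## 1 Introduction

A platform that assigns jobs to workers faces a new two-sided market every day. A natural target is the stable matching that the workers like best, which deferred acceptance computes from preference lists (Gale and Shapley, 1962). When the lists are unknown, they must be learned from the rewards of past matches (Das and Kamenica, 2005; Liu et al., 2020). In the contextual version, a player's utility for an arm is the inner product of an unknown preference vector with the arm's observed features (Li et al., 2022).

The difficulty is that the target is discontinuous. A lone player who confuses two nearly tied arms loses almost nothing. In a market, the same choice determines which arm remains for the others, and one of them can lose a constant. Logarithmic guarantees have therefore required near-ties to be essentially absent, which excludes even Gaussian contexts.

Lin, Mauras, Perchet and Merlis (2026) dropped this requirement. For stochastic contexts whose utility gaps fall below $\Delta$ with probability $O(\Delta)$, they proved minimax regret $\tilde\Theta(T^{2/3})$. For adversarial contexts, they obtained the same rate against a benchmark that is scaled down by a factor of order $\log N$ on near-tied rounds, where $N$ is the number of players.

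Their lower bound uses markets that change with the horizon and whose contexts lie on a curve. This leaves open how much regret a given market forces, and whether the exact benchmark is attainable against an adversary with slightly imperfect control. We answer both questions.

### 1.1 Main Contributions

**Polylogarithmic Exact Regret.** Suppose no two preference vectors are parallel. Our main result, Theorem 4.1, gives every player polylogarithmic regret, with high probability, against an adaptive adversary whose contexts receive a small Gaussian perturbation. It also covers bounded densities with overlapping supports, such as independent uniform contexts. The algorithm knows neither the context distribution nor any gap, and it plays the exact player-optimal stable matching in all but $\tilde O(\sqrt T)$ rounds.

**Repayment of Mistakes.** This guarantee cannot be obtained by bounding the number of mistakes, since every algorithm costs some player a constant in $\Omega(\sqrt T)$ rounds (Theorem 4.2). Our algorithm records a debt to each player. When one player is nearly indifferent between two arms, it makes that player's choice so as to reduce the debts to the others. If preference vectors coincide, Theorem 4.2 shows that the guarantee can fail for every algorithm.

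**Square-Root Regret in Every Fixed Market.** Under the margin condition of Lin et al. (2026) alone, we obtain regret $O(\sqrt{T\log T})$ in every fixed market (Corollary 3.2). No rate $o(\sqrt T/\log T)$ is attainable in all such markets (Theorem 3.3).

| Contexts | Lin et al. (2026) | This paper (exact benchmark) |
|---|---|---|
| Fixed i.i.d. market with a margin | $\tilde O(T^{2/3})$ | $\tilde\Theta(\sqrt T)$ |
| I.i.d. with overlapping densities, non-parallel preferences | $\tilde O(T^{2/3})$ | $O(\log^4 T)$ |
| Perturbed adaptive adversary, non-parallel preferences | $\tilde O(T^{2/3})$, approximate benchmark | $\operatorname{polylog} T$ |

### 1.2 Related Work

**Bandit Learning in Matching Markets.** Logarithmic player-optimal regret is known under a uniform preference gap, both in static markets (Kong and Li, 2023; Kong et al., 2024) and in contextual ones (Li et al., 2022; Parikh et al., 2024). With arbitrarily small gaps, regret can be linear (Liu et al., 2020), which led Lin et al. (2025) to an approximate benchmark. Cen and Shah (2022) reconcile stability with low regret using monetary transfers. Xu et al. (2026) characterize how exploration costs can be divided among players in static serial dictatorships.

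**Contextual Bandits with Diverse Contexts.** The perturbed adversary is due to Kannan et al. (2018), as is the observation that perturbations make forced exploration unnecessary. For a single player, margin and diversity conditions give logarithmic regret (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). Those analyses rely on near-tie mistakes being cheap.

**Sources of the Techniques.** Our debt rule follows the ideas of approachability (Blackwell, 1956) and max-weight scheduling (Tassiulas and Ephremides, 1992). The new ingredient is that the discontinuities of deferred acceptance themselves supply enough surplus to repay the debts. Section 3 combines the valid-ranking argument of Liu et al. (2020) with the principle that pessimism needs good estimates only along the optimal policy (Jin et al., 2021). The covariance of the optimal arms also appears in Hao et al. (2020). Theorem 3.3 draws on the difficulty of estimating nonsmooth functionals (Lepski et al., 1999).

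## 2 Problem Formulation

The market has players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. The horizon $T\ge3$ is known. Norms are Euclidean, and $\|x\|_V^2=x^\top Vx$.

### 2.1 Preference Structure

Each arm has a known strict ranking of the players. In round $t$, the platform observes the contexts $X(t)=(x_1(t),\dots,x_K(t))\in\mathbb R^{Kd}$ and chooses a matching $\mu_t$. The utility of $p_i$ for $a_j$ is
$$U_{i,j}(t)=\theta_i^\top x_j(t),$$
where $\theta_i\in\mathbb R^d$ is unknown. For each matched pair, the platform observes the utility plus noise. An unmatched player receives zero.

**Assumption 1.** We have $\|\theta_i\|\le1$ and $\|x_j(t)\|\le B$. The noise is centered and $R$-subgaussian given the past, the current contexts and the current matching. The constants $B\ge1$ and $R$ are known.

Both of our algorithms match every player in every round. They use the ridge estimate $\hat\theta_i(t)$ with Gram matrix
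$$V_i(t)=I+\sum_{t'<t}x_{\mu_{t'}(i)}(t')\,x_{\mu_{t'}(i)}(t')^\top .$$
Put $\beta=1+R\sqrt{d\log(NT(1+TB^2))}$. By Lemma E.1, with probability at least $1-1/T$,
$$\|\hat\theta_i(t)-\theta_i\|_{V_i(t)}\le\beta\quad\text{for all } i,t. \tag{1}$$

### 2.2 Matching and Stability

All pairs are acceptable. A matching $\mu$ is *$\varepsilon$-stable* if there is no pair $(p_i,a_j)$ such that $a_j$ is unmatched or prefers $p_i$ to its partner, and $U_{i,j}>U_{i,\mu(i)}+\varepsilon$. It is *stable* if this holds with $\varepsilon=0$.

For a score matrix $\hat U$, let $\mathrm{DA}(\hat U)$ be the output of player-proposing deferred acceptance, with ties broken by index. True ties have probability zero in all markets considered here. Thus $\mu_t^*=\mathrm{DA}(U(t))$ is the player-optimal stable matching.

### 2.3 Regret Definition

The realized and expected player-optimal stable regrets of $p_i$ are
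$$\mathcal R_i(T)=\sum_{t=1}^T\big(U_{i,\mu_t^*(i)}(t)-U_{i,\mu_t(i)}(t)\big),\qquad Reg_i(T)=\mathbb E\,\mathcal R_i(T).$$
This is the standard definition, and its summands can have either sign. Let $S(T)$ count the rounds in which some player's summand is positive. Then $Reg_i(T)\le2B\,\mathbb E S(T)$.

## 3 Matching Markets with Stochastic Contexts

In this section the vectors $X(t)$ are i.i.d., with arbitrary dependence between arms. Define
$$\delta_{\min}=\min_i\min_{j\ne k}|U_{i,j}-U_{i,k}|,\qquad F(\Delta)=\mathbb P(\delta_{\min}\le\Delta),$$
and assume $F(0)=0$. The *margin condition* of Lin et al. (2026) is $F(\Delta)=O(\Delta)$ as $\Delta\to0$.

Let $\Sigma_i=\mathbb E[x_{\mu^*(i)}x_{\mu^*(i)}^\top]$. Let $\lambda_+$ be the smallest *nonzero* eigenvalue among these matrices, with $\lambda_+=B^2$ if they all vanish. The matrices may be singular, and $\lambda_+>0$ in every market.

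### 3.1 Pessimistic Deferred Acceptance Algorithm

The algorithm explores only to a coarse accuracy $\varepsilon$, and otherwise ranks arms by lower confidence bounds.

**Algorithm 1: Pessimistic Deferred Acceptance (PDA).** The input is $\varepsilon\in(0,1]$. In each round:

1. Compute $w_{i,j}=2\beta\|x_j\|_{V_i^{-1}}$ and $\underline U_{i,j}=\hat\theta_i^\top x_j-w_{i,j}/2$.
2. If some $w_{i,j}>\varepsilon$, *explore*: play a matching of all players that contains such a pair.
3. Otherwise play $\mathrm{DA}(\underline U)$.

### 3.2 Theoretical Analysis

Set
$$n_\varepsilon=\frac{8Nd\beta^2\log(1+TB^2)}{\varepsilon^2},\qquad t_\varepsilon=\frac{16B^2}{\lambda_+}\big(n_\varepsilon+\log(dNT^2)\big).$$

**Theorem 3.1 (Upper Bound for Stochastic Contexts).** *If $F(\varepsilon)\le\lambda_+/(2B^2)$, then PDA satisfies*
$$\mathbb E S(T)\le2t_\varepsilon+3+\sum_{t=1}^TF\!\left(\frac{6\beta B}{\sqrt{\lambda_+t}}\right).$$

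*Proof Sketch.* With lower confidence bounds, no player falls below the benchmark once the *stable partners* are estimated well. Other arms need not be estimated well. Coarse exploration makes most matchings correct, and these matchings supply samples in all directions spanned by stable partners. Appendix A gives the proof. ∎

**Corollary 3.2.** *Run PDA with $\varepsilon=1/\log T$ in a fixed market. The following bounds hold for every player, with constants depending on the market.*

*(a) Under the margin condition, $Reg_i(T)=O(\sqrt{T\log T})$.*

*(b) If $\mathbb E\|x_j-x_k\|^{-1}<\infty$ for all $j\ne k$, then for Lebesgue-almost every $(\theta_1,\dots,\theta_N)$ we have $Reg_i(T)=O(\sqrt T\log^{5/2}T)$.*

Part (a) is consistent with the minimax bound $\Omega(T^{2/3})$, because $\lambda_+$ tends to zero with $T$ in that construction.

### 3.3 A Matching Lower Bound

**Theorem 3.3 (Lower Bound for Fixed Markets).** *There is a family of markets with $N=K=3$, independent of $T$ and satisfying the margin condition, with the following property. For every algorithm and every positive $\psi(T)=o(\sqrt T/\log T)$, some market in the family has*
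$$\limsup_{T\to\infty}\ \max_i\frac{Reg_i(T)}{\psi(T)}=\infty .$$

The proof is in Appendix B. In these markets, a near-tie transfers a fixed amount of utility from one player to another. The next section shows that much more is possible when the stakes vary.

## 4 Matching Markets with Adversarial Contexts

### 4.1 Smoothed Adversaries

An unrestricted adversary can repeat a static market with an arbitrarily small gap and force linear regret. We therefore let the adversary choose a *density* $\varrho_t$ for $X(t)$. It may use the parameters, the algorithm and the whole past. We require one of the following two conditions.

**Assumption 2 (Perturbation).** There is $r\in(0,1]$ such that, in every round, some set $\mathcal C_t$ of $\varrho_t$-probability at least $1-T^{-2}$ satisfies
$$\varrho_t(X+v)\ge\varrho_t(X)/2\quad\text{for all }X\in\mathcal C_t,\ \|v\|\le r.$$

**Assumption 3 (Overlap).** There are $r\in(0,1]$ and $0<\varrho_{\min}\le\varrho_{\max}$ such that, in every round, $\varrho_t\le\varrho_{\max}$ everywhere and $\varrho_t\ge\varrho_{\min}$ on a ball of radius $r$ around some point of the form $(z,\dots,z)$.

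Independent uniform contexts on a common cube or ball satisfy Assumption 3.

*Remark 4.1 (Gaussian perturbations).* Let the adversary choose contexts of norm at most one, and add $\sigma\xi$, where $\sigma\le1$ and $\xi\sim\mathcal N(0,I_{Kd})$. Put $\rho=\sqrt{Kd}+2\sqrt{\log T}$, so that $\mathbb P(\|\xi\|>\rho)\le T^{-2}$. Condition on $\|\xi\|\le\rho+1$, which changes the law of the whole run by at most $1/T$ in total variation. On $\{\|\xi\|\le\rho\}$, shifting $\xi$ by at most $1/(2\rho)$ multiplies the density by at least $e^{-5/8}>1/2$. Hence Assumption 2 holds with $r=\sigma/(2\rho)$ and $B=1+\sigma(\rho+1)$.

Our bound involves two quantities that depend only on the preference vectors and on $K$. The first is
$$\phi=\min_{i\ne m}\operatorname{dist}(\theta_i,\mathbb R\theta_m)\le\min_i\|\theta_i\|\le1 .$$
It is positive exactly when no two preference vectors are linearly dependent.

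For the second, call $e=(i;j,k)$ with $j<k$ a *comparison*, and write $g_e(X)=\theta_i^\top(x_j-x_k)$. There are $M=N\binom K2$ comparisons.

**Definition 1 (Walls).** A *wall* is a nonempty set
$$W=\{X:\ g_e(X)=0,\ \ s_fg_f(X)>0\text{ for all }f\ne e\},$$
specified by a comparison $e$ and signs $s_f\in\{\pm1\}$. Its *width* is the maximum of $\min_{f\neq e}s_fg_f(u)$ over unit vectors $u\in W$. Let $\kappa$ be the minimum of $\phi$ and the widths of all walls.

There are finitely many walls, so $\kappa>0$ whenever $\phi>0$. Unlike a preference gap, $\kappa$ places no restriction on how close realized utilities can be.

### 4.2 Deferred Acceptance with Repayment Algorithm

Suppose $p_1$ is nearly indifferent between two arms, and its choice decides whether $p_2$ or $p_3$ receives a good arm. If the stakes for $p_2$ and $p_3$ vary differently across rounds, the platform can favor each when its stake is relatively high. Both gain over time, while $p_1$ loses very little. The algorithm uses this surplus to pay for comparisons that it cannot resolve.

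It keeps debts $D\in\mathbb R^N$, a window size $L$, and the potential $\Phi(D)=\sum_m e^{D_m/L}$.

**Algorithm 2: Deferred Acceptance with Repayment (DARe).** Start with $D=0$ and $L=1$. In each round:

1. Project each $\hat\theta_i$ onto the unit ball, and use the projections to compute $\hat U$ and $\hat g_e$. Set $\mu^0=\mathrm{DA}(\hat U)$ and $\eta_t=2\beta B\max_i\lambda_{\min}(V_i)^{-1/2}$. Call $e$ *close* if $|\hat g_e|\le L\eta_t$.
2. If the number of close comparisons is not exactly one, play $\mu^0$.
3. Otherwise let $e=(i;j,k)$ be the close comparison. Arms $j,k$ are then adjacent in the estimated ranking of $p_i$. Swap them and rerun deferred acceptance to obtain $\mu^1$. Put $J_i=0$ and $J_m=\hat U_{m,\mu^0(m)}-\hat U_{m,\mu^1(m)}$ for $m\ne i$.
   - *Charge round:* if $|\hat g_e|\le\eta_t$, play $\mu^0$ and add $|J_m|$ to each $D_m$.
   - *Trade round:* if $|\hat g_e|>\eta_t$, test whether $\Phi(D+J)<\Phi(D)$. If so, play $\mu^1$ and add $J$ to $D$. If not, play $\mu^0$.
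4. If $\max_mD_m>L^3$, double $L$ and reset $D$ to zero.

Each round uses at most two runs of deferred acceptance.

### 4.3 Theoretical Analysis

**Theorem 4.1 (Upper Bound for Smoothed Adversarial Contexts).** *Let $\phi>0$, and let Assumption 2 or Assumption 3 hold. With probability at least $1-6/T$, DARe satisfies:*

*(i) $\mathcal R_i(T)\le C\log^4T$ for every player;*

*(ii) $\mu_t=\mu_t^*$ in all but $C\sqrt T\log^{3/2}T$ rounds;*

*(iii) every $\mu_t$ is $(C\log^{3/2}T/\sqrt t)$-stable.*

*In particular, $Reg_i(T)\le C\log^4T+12B$. Under Assumption 2, $C$ is a fixed polynomial in $N,K,d,R,B,1/r,1/\kappa$. Under Assumption 3, $C$ depends only on $\theta,K,R,B,r,\varrho_{\min},\varrho_{\max}$.*

For Gaussian perturbations, Remark 4.1 turns (i) into regret $\operatorname{poly}(N,K,d,R,1/\sigma,1/\kappa,\log T)$.

*Proof Sketch.* The estimation error $\eta_t$ is $\tilde O(t^{-1/2})$. Two close comparisons occur together with probability $\tilde O(1/t)$. The nearly indifferent player also loses only $\tilde O(1/t)$ in expectation. Both contributions sum to a polylogarithm.

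What remains is the loss of the other players, which is covered by $D$. Charges arise within distance about $\eta_t$ of a wall. Trades are available in a strip $L$ times wider. Non-parallel preferences ensure that, whatever the current debts, a fixed fraction of that strip offers a substantial decrease in $\Phi$. For large $L$ these decreases outweigh the charges, so $\Phi$ is a supermartingale. Appendix C gives the proof. ∎

*Remark 4.2 (Polynomial dependence on the market size).* Suppose the matrix $\Theta$ with rows $\theta_i^\top$ has rank $N$ and smallest singular value $s_{\min}$. Then $\kappa\ge s_{\min}/\sqrt{NK^3}$.

Indeed, $\phi\ge s_{\min}$. Given a point of a wall, replace its utilities by integers in $[1,K]$ with the same ordering and the same tie. Applying the pseudoinverse of $\Theta$ gives a point of that wall with norm at most $\sqrt{NK^3}/s_{\min}$ and all $s_fg_f\ge1$.

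This covers pair-specific contexts, $U_{i,j}=\vartheta_i^\top x_{i,j}$. Stacking the contexts makes the $\theta_i$ orthogonal, with $s_{\min}=\min_i\|\vartheta_i\|$, even if the $\vartheta_i$ coincide.

The next theorem, proved in Appendix D, shows that (ii) is optimal up to logarithmic factors and that $\phi>0$ cannot be dropped from (i).

**Theorem 4.2 (Lower Bounds for Smoothed Contexts).** *For all large $T$, there is an i.i.d. context distribution with $N=K=3$ that satisfies Assumption 2 with $B=2$ and $1/r=O(\log T)$, such that the following hold for every algorithm.*

*(a) For some parameters with $\kappa$ at least an absolute constant, with probability at least $0.4$ there are at least $2\sqrt T$ rounds in which some player loses at least $0.4$.*

*(b) For some parameters with $\theta_1=\theta_2=\theta_3$, with probability at least $0.4$ we have $\max_i\mathcal R_i(T)\ge0.4\sqrt T$.*

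## 5 Conclusions and Discussions

The minimax rate $T^{2/3}$ is not forced by any fixed market with a margin, where the optimal guarantee is $\tilde\Theta(\sqrt T)$. With smoothed contexts and non-parallel preferences, the harm caused by near-ties can be repaid, and exact regret becomes polylogarithmic even against an adaptive adversary.

We have not optimized the exponents in Theorem 4.1. We also have no polynomial lower bound on $\kappa$ when the preference vectors are linearly dependent. Whether $\kappa$ can always be replaced by $\phi$ remains open.

## Appendix A. Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* An exploration round multiplies some $\det V_i$ by at least $1+\varepsilon^2/(4\beta^2)\ge\exp(\varepsilon^2/(8\beta^2))$. Since $1\le\det V_i\le(1+TB^2)^d$, there are at most $n_\varepsilon$ exploration rounds.

Write $x_i^*(t)=x_{\mu_t^*(i)}(t)$, and let $\Pi_i$ be the orthogonal projector onto the range of $\Sigma_i$. Almost surely $x_i^*(t)$ lies in this range. The matrices
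$$Z_i(t)=\mathbf 1\{\delta_{\min}(t)>\varepsilon\}\,x_i^*(t)x_i^*(t)^\top\preceq B^2\Pi_i$$
are i.i.d. over $t$, and
$$\mathbb EZ_i(t)\succeq\Sigma_i-B^2F(\varepsilon)\Pi_i\succeq\lambda_+\Pi_i/2.$$
Apply Lemma E.2 on the range of $\Pi_i$ and take a union bound. With probability at least $1-1/T$,
$$\sum_{t'<t}Z_i(t')\succeq\frac{(t-1)\lambda_+}{4}\Pi_i\quad\text{for all }i\text{ and all }t\ge t_\varepsilon+1. \tag{2}$$

Assume (1) and (2). Then $U_{i,j}-w_{i,j}\le\underline U_{i,j}\le U_{i,j}$. In a round with no exploration and $\delta_{\min}>\varepsilon$, all rankings are therefore correct, and PDA plays $\mu_t^*$. For $t\ge t_\varepsilon+1$, removing the exploration rounds from (2) gives
$$V_i(t)\succeq I+\Big(\frac{(t-1)\lambda_+}{4}-n_\varepsilon B^2\Big)\Pi_i\succeq I+\frac{t\lambda_+}{8}\Pi_i .$$
Hence $w_{i,\mu_t^*(i)}\le6\beta B/\sqrt{\lambda_+t}$. By Lemma A.1, such a round counts toward $S(T)$ only if it explores or $\delta_{\min}(t)\le6\beta B/\sqrt{\lambda_+t}$.

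The initial rounds contribute at most $t_\varepsilon+1$. Exploration contributes at most $n_\varepsilon\le t_\varepsilon$. The failure of (1) or (2) contributes at most $2$ in expectation. Summing proves the theorem. ∎

*Proof of Corollary 3.2.* Since $F(0)=0$, the hypothesis of Theorem 3.1 holds for all large $T$, and $t_\varepsilon=O(\log^4T)$. As $\beta=O(\sqrt{\log T})$, part (a) follows by summation.

For (b), draw the $\theta_i$ uniformly from the unit ball. Their one-dimensional projections have bounded density, so
$$\mathbb E_\theta F(\Delta)\le c\Delta\sum_{j<k}\mathbb E\|x_j-x_k\|^{-1}$$
for a constant $c=c(N,d)$. Thus $\sum_{n\ge1}n^{-2}2^nF(2^{-n})$ has finite expectation and is finite for almost every $\theta$. For those $\theta$, monotonicity gives $F(\Delta)=O(\Delta\log^2(1/\Delta))$. Apply Theorem 3.1. ∎

**Lemma A.1.** *Suppose $\underline U\le U$ entrywise and $U_{i,\mu^*(i)}-\underline U_{i,\mu^*(i)}<\delta_{\min}$ for all $i$. Then $\mathrm{DA}(\underline U)$ gives every player true utility at least $U_{i,\mu^*(i)}$.*

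*Proof.* If arm $j$ is truly worse for $p_i$ than $\mu^*(i)$, then
$$\underline U_{i,j}\le U_{i,\mu^*(i)}-\delta_{\min}<\underline U_{i,\mu^*(i)}.$$
So every arm that $\underline U$ ranks above $\mu^*(i)$ is truly better. It follows that $\mu^*$ is stable for the rankings given by $\underline U$. By player-optimality, $\mathrm{DA}(\underline U)$ gives $p_i$ either $\mu^*(i)$ or an arm ranked above it, which is truly better. ∎

## Appendix B. Proof of Theorem 3.3

**The markets.** For each dyadic rational $q\in(1,2)$ with reduced denominator $2^\ell$, let $c_q=c\,8^{-\ell}$. Choose $c$ so that
$$G(y)=\sum_qc_q(y-q)_+$$
satisfies $G(2)=1$. Since $\sum_qc_q<\infty$, $G$ is a Lipschitz distribution function on $[1,2]$.

Let $Y\sim G$, and use independent standard Gaussian reward noise. For $\alpha\in[1,2]$, take
$$\theta_1=\tfrac13(\alpha,1,0,0),\quad\theta_2=\tfrac13(0,0,1,0),\quad\theta_3=\tfrac13(0,0,0,1),$$
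$$x_1=3(1,0,1,\tfrac12),\quad x_2=3(0,Y,\tfrac12,1),\quad x_3=0.$$
The utility matrix is
$$U=\begin{pmatrix}\alpha&Y&0\\1&1/2&0\\1/2&1&0\end{pmatrix}.$$
Since $\delta_{\min}=\min(|\alpha-Y|,1/2)$, the margin condition holds. Arms $a_1$ and $a_3$ rank $p_1\succ p_2\succ p_3$, and $a_2$ ranks $p_1\succ p_3\succ p_2$.

The benchmark utilities are $(\alpha,0,1)$ if $\alpha>Y$, and $(Y,1,0)$ if $\alpha<Y$. No matching has larger total utility, so $\sum_iReg_i\ge0$ and $|Reg_3|\le2\max_iReg_i$. Let $m_T(\alpha)$ be the expected average utility of $p_3$. Then
$$|G(\alpha)-m_T(\alpha)|\le\frac2T\max_iReg_i(T). \tag{3}$$

**Smoothness of $m_T$.** Generate in advance the $T$ potential rewards of the pair $(p_1,a_1)$. They are the only randomness whose law depends on $\alpha$, and their mean is sufficient. Hence $m_T(\alpha)=\mathbb E\,\varphi(\alpha+Z/\sqrt T)$, where $\varphi$ takes values in $[0,1]$ and $Z$ is standard normal. Differentiate the Gaussian density. Since the $k$-th Hermite polynomial has second moment $k!$,
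$$|m_T^{(k)}|\le T^{k/2}\sqrt{k!}. \tag{4}$$

**Contradiction.** Suppose the limsup in the theorem is finite for every $\alpha$. By (3), the closed sets
$$\{\alpha:\ |G(\alpha)-m_T(\alpha)|\le b\psi(T)/T\text{ for all }T\ge3\},\qquad b\in\mathbb N,$$
cover $[1,2]$. By the Baire category theorem, one of them contains an open interval. Fix a dyadic $q$ in that interval. Put $n=\lceil\log_2T\rceil$, $h=(2nT)^{-1/2}$, and
$$\mathcal Df=4^{-n}\sum_{k=-n}^n(-1)^k\binom{2n}{n+k}f(q+kh).$$
This normalized finite difference vanishes on affine functions, and $|\mathcal Df|$ is at most the maximum of $|f|$ on $[q-nh,q+nh]$. For large $T$ we therefore have
$$|\mathcal D(G-m_T)|\le b\psi(T)/T=o\big(1/(\sqrt T\log T)\big). \tag{5}$$

We now bound the same quantity from below, in three parts.

- By (4), $|\mathcal Dm_T|\le4^{-n}h^{2n}T^n(2n)^n=4^{-n}\le T^{-2}$.
- The second difference of $(y-q)_+$ on the grid equals $h$ at $q$ and zero elsewhere. Hence $|\mathcal D(\cdot-q)_+|=4^{-n}h\binom{2n-2}{n-1}\ge h/(8\sqrt n)$.
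- A term $(y-q')_+$ with $q'\ne q$ contributes only if $|q'-q|\le nh$. For large $T$, its denominator then satisfies $2^{-\ell}\le nh$. These terms have total weight $O((nh)^2)$ and contribute $O((nh)^3)$.

Thus $|\mathcal D(G-m_T)|=\Omega(1/(\sqrt T\log T))$, contradicting (5). ∎

## Appendix C. Proof of Theorem 4.1

For a wall $W$ with data $e,(s_f)$, write
$$W(h,b)=\{X:\ |g_e(X)|\le h,\ \ s_fg_f(X)>b\text{ for all }f\ne e\}.$$
We often use $|g_f(v)|\le2\|v\|$. Both assumptions enter through the following property.

**Definition 2 (Regularity).** Let $A\ge2$ and $0<\gamma\le1$. A law $P$ on contexts is *$(A,\gamma)$-regular* if there is a set $\mathcal C$ with $P(\mathcal C)\ge1-T^{-2}$ satisfying two conditions.

(R1) For all $h>0$, unit vectors $y$, arms $j$ and comparisons $e\ne f$,
$$P(\mathcal C,\ |y^\top x_j|\le h)\le Ah,\qquad P(\mathcal C,\ |g_e|\le h)\le Ah,\qquad P(\mathcal C,\ |g_e|\le h,\ |g_f|\le h)\le A^2h^2.$$

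(R2) For every wall $W$ and $0<h\le\gamma$, there is a measure $Q$ concentrated on $W(h,8\gamma)$, of mass at least $P(\mathcal C\cap W(h,0))/A$. Every translate of $Q$ by a vector of norm at most $2\gamma$ is bounded above by $P$ as a measure.

*Proof of Theorem 4.1.* By Lemma C.1, the conditional law of each $X(t)$ is $(A,\gamma)$-regular, with a set $\mathcal C_t$. Define
$$\nu=\frac1{32K^2A^2},\qquad\Gamma=\frac{16B^2(\beta^2+\log(dNT^2))}{\nu},\qquad h_0=\frac{\gamma\phi^2}{6N},\qquad L_0=\frac{192ANB^2}{\gamma\phi}.$$
Let $\bar L$ be the smallest power of two that is at least $8B\Gamma/h_0^2$, and let $t_0=\lceil\Gamma\bar L^2/h_0^2\rceil$. Then
$$\bar L\ge\max(L_0,\Gamma),\qquad t_0\ge\Gamma,\qquad2Bt_0\le\bar L^3/2. \tag{6}$$

Let $\mathcal E_t$ be the event that (1) holds at time $t$ and that, if $t\ge\Gamma$, also $\eta_t^2\le\Gamma/t$. It is determined before $X(t)$ is drawn. On $\mathcal E_t$, each projected estimate is within $\eta_t/(2B)$ of $\theta_i$. Consequently,
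$$\text{every difference of two utilities of one player is estimated within }\eta_t. \tag{7}$$
Let $\mathcal E$ be the event that $\mathcal E_t$ holds and $X(t)\in\mathcal C_t$ for all $t$. By (1), Lemma C.2 and a union bound, $\mathbb P(\mathcal E)\ge1-3/T$.

**Step 1: the window never exceeds $\bar L$.** Step 3 of the algorithm changes each debt by at most $2B$. By (6), all debts are at most $\bar L^3/2$ up to round $t_0$. So the window cannot pass $\bar L$ before that round.

Let $\tau$ be the first round $t\ge t_0$ that begins with $L=\bar L$, if there is one. Either $\tau=t_0$ or the debts have just been reset. In both cases $\Phi\le Ne^{\bar L^2/2}$ at the start of round $\tau$.

Follow $\Phi$ from that time. Freeze it, before the reset, if a debt exceeds $\bar L^3$. Set it permanently to zero if, in that round or earlier, $\mathcal E_t$ fails or $X(t)\notin\mathcal C_t$.

For $t\ge t_0$, the event $\mathcal E_t$ gives $\bar L\eta_t\le h_0$, so Lemma C.4 applies. If $\Delta\Phi$ is the change of potential in Step 3 of the algorithm, then pointwise
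$$(\Phi+\Delta\Phi)\mathbf 1_{\mathcal C_t}\le\Phi+(\Delta\Phi)^+\mathbf 1_{\mathcal C_t}-(\Delta\Phi)^-.$$
The process is therefore a nonnegative supermartingale. On $\mathcal E$, a debt above $\bar L^3$ would take it above $e^{\bar L^2}$. By the maximal inequality, this has probability at most $Ne^{-\bar L^2/2}\le1/T$.

From now on, assume $\mathcal E$ and $L\le\bar L$ throughout. Let $d_m(t)$ be the change of $D_m$ in Step 3, taken to be zero if that step is skipped. Over a phase with window $L$, these changes sum to at most $L^3+2B$. Summing over phases gives
$$\sum_td_m(t)\le2\bar L^3. \tag{8}$$

**Step 2: debts cover regret up to second-order terms.** For $t\ge t_0$, let $h_t=2\bar L\sqrt{\Gamma/t}\le1$. Let $n_t$ count the comparisons with $|g_e(X(t))|\le h_t$, and put
$$Y_t=\big(h_t\mathbf 1\{n_t\ge1\}+2B\,\mathbf 1\{n_t\ge2\}\big)\mathbf 1\{X(t)\in\mathcal C_t\}.$$
By (7), each close comparison is counted by $n_t$, and every other comparison has the correct estimated sign. We claim that the regret of $p_m$ in round $t$ is at most $d_m(t)+Y_t$.

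- With no close comparison, $\mu_t=\mu_t^*$ and $d_m(t)=0$.
- With at least two, the regret is at most $2B$ and $d_m(t)=0$.
- With exactly one, say $e=(i;j,k)$, both $\mu_t$ and $\mu_t^*$ lie in $\{\mu^0,\mu^1\}$. By Lemma C.3(a), player $p_i$ loses at most $|g_e|\le h_t$, and $d_i(t)=0$. Now let $m\ne i$. In a charge round, $p_m$ loses at most $|J_m|+\eta_t$. In a trade round $\mu_t^*=\mu^0$, so its regret is zero if $\mu^0$ is played and at most $J_m+\eta_t$ otherwise.

Since $\eta_t\le h_t$, the claim follows.

By (R1), the conditional mean of $Y_t$ is at most
$$MAh_t^2+BM^2A^2h_t^2\le8BM^2A^2\bar L^2\Gamma/t.$$
Also $0\le Y_t\le3B$. Lemma E.3 gives $\sum_{t\ge t_0}Y_t\le19BM^2A^2\bar L^2\Gamma\log T$, except with probability $1/T$.

In each round before $t_0$, regret exceeds $d_m(t)$ by at most $4B$. With (6) and (8), we obtain
$$\mathcal R_m(T)\le3\bar L^3+19BM^2A^2\bar L^2\Gamma\log T .$$
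Both $\Gamma$ and $\bar L$ are at most $\log T$ times a polynomial in $N,K,d,R,B,A,1/\gamma,1/\phi$. Together with Lemma C.1 and $\kappa\le\phi$, this proves (i).

**Step 3: stability.** For $t\ge t_0$, the matching $\mu_t$ differs from $\mu_t^*$ only if $n_t\ge1$. By (R1) and Lemma E.3, except with probability $1/T$, this happens at most $2MA\sum_th_t+\log T$ times. Adding $t_0$ proves (ii).

For $t\ge t_0$, the matching $\mu_t$ is stable for rankings that err only on close comparisons, so it is $h_t$-stable. Earlier matchings are trivially $2B\sqrt{t_0/t}$-stable. This proves (iii). The failure probabilities sum to at most $6/T$. ∎

**Lemma C.1.** *Under either assumption, the conditional context laws are $(A,\gamma)$-regular with $\gamma=r\kappa/24$. Under Assumption 2 one can take $A=9/(r\phi)$. Under Assumption 3, $A$ depends only on $\theta,K,B,r,\varrho_{\min},\varrho_{\max}$.*

*Proof.* For $e\ne f$, there is a unit vector $v$ with $g_e(v)\ge\phi$ and $g_f(v)=0$. If the comparisons belong to different players $i$ and $i'$, support $v$ on one arm of $e$, along the component of $\theta_i$ orthogonal to $\theta_{i'}$. If both belong to $i$, support $v$ on an arm of $e$ absent from $f$, along $\theta_i$. In either case choose the sign appropriately.

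For a wall $W$, let $u\in W$ be a unit vector with all $s_fg_f(u)\ge\kappa$.

*Assumption 2.* Suppose $g$ is linear and $g(v)\ge a$ for a unit vector $v$. Translate $\mathcal C\cap\{|g|\le h\}$ by the nonnegative integer multiples of $(3h/a)v$ that have norm at most $r$. There are at least $ra/(3h)$ translates. They are disjoint, and each has at least half the probability of the original set. That probability is therefore at most $6h/(ra)$. Taking $a=1$ and $a=\phi$ proves the first two bounds of (R1).

For the third, translate along the two vectors that separate $e$ from $f$ and $f$ from $e$, by at most $r/2$ in each direction. This gives at least $(r\phi/(6h))^2$ disjoint translates, and hence the bound $72h^2/(r\phi)^2$.

For (R2), restrict $P/2$ to $\mathcal C\cap W(h,0)$ and translate it by $ru/2$. The resulting measure $Q$ is concentrated on $W(h,12\gamma)$. Its further translates are bounded by $P$, because $r/2+2\gamma\le r$.

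*Assumption 3.* Let $\mathcal C$ be the whole space. The density is bounded and has bounded support, and any two $g_e$ are linearly independent. So (R1) holds with some constant $A_0$.

Put $X^0=(z,\dots,z)+ru/2$. Then $g_e(X^0)=0$ and $s_fg_f(X^0)\ge12\gamma$. Let $Q$ be $\varrho_{\min}$ times Lebesgue measure on
$$\{X:\ \|X-X^0\|\le\gamma,\ |g_e(X)|\le h\}\subseteq W(h,8\gamma).$$
Its translates by at most $2\gamma$ stay in the ball where $\varrho_t\ge\varrho_{\min}$. Its mass is at least $ch$, where $c>0$ depends only on $\varrho_{\min},\gamma$ and $Kd$. Since $P(W(h,0))\le A_0h$, we may take $A=\max(2,A_0,A_0/c)$. ∎

**Lemma C.2.** *With probability at least $1-1/T$, we have $\eta_t^2\le\Gamma/t$ for all $\Gamma\le t\le T$.*

*Proof.* Fix a unit vector $y$ and let $h=1/(4KA)$. By (R1), with conditional probability at least $3/4-T^{-2}\ge1/2$, every arm has $|y^\top x_j|>h$. Whichever arm $p_i$ receives, its context therefore has conditional second-moment matrix at least $\nu I$.

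By Lemma E.2 and a union bound over $i$ and $t\ge\Gamma$, with probability at least $1-1/T$,
$$\lambda_{\min}(V_i(t))\ge1+(t-1)\nu/2\ge t\nu/2.$$
Then $\eta_t^2\le8\beta^2B^2/(\nu t)\le\Gamma/t$. ∎

**Lemma C.3 (Effect of a Swap).** *Let $e=(i;j,k)$. Consider two strict preference profiles that differ only in that $p_i$ ranks $j$ immediately above $k$ in the first and immediately below $k$ in the second. Let $\mu^+,\mu^-$ be their player-optimal stable matchings. Define the set of movers by $\mathcal M=\{m\ne i:\mu^+(m)\ne\mu^-(m)\}$.*

*(a) Either $(\mu^+(i),\mu^-(i))=(j,k)$, or $\mu^+(i)=\mu^-(i)\in\{j,k\}$, or $\mu^+=\mu^-$.*

*(b) Suppose $\mathcal M\ne\emptyset$. For weights $\omega_m>0$, put $\bar\omega=\max_{m\in\mathcal M}\omega_m$ and*
$$Z(X)=\sum_{m\in\mathcal M}\omega_m\,\theta_m^\top\big(x_{\mu^+(m)}-x_{\mu^-(m)}\big).$$
*Then some unit vector $v$ satisfies $g_e(v)=0$ and $Z(v)\ge\phi\bar\omega$.*

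*Proof.* (a) By Lemma E.4, $p_i$ weakly prefers $\mu^+(i)$ under the first ranking and $\mu^-(i)$ under the second. If these arms differ, the rankings disagree on them, so they are $j$ and $k$ respectively.

If they coincide and lie outside $\{j,k\}$, the set of arms that $p_i$ prefers to its partner is the same in both profiles. Each matching is then stable in both profiles, and player-optimality gives $\mu^+=\mu^-$.

(b) Take $m\in\mathcal M$ of weight $\bar\omega$. We choose one of its two arms, called $a$. In the first case of (a), take $a=\mu^+(m)$, which differs from $j$. In the second case, $p_i$ occupies one of $j,k$ in both matchings, so we can take $a\notin\{j,k\}$.

Let $m'\ne m$ be the player holding $a$ in the other matching, or $m'=i$ if nobody does. Support $v$ on arm $a$, along the component of $\theta_m$ orthogonal to $\theta_{m'}$. Only the term of $m$ survives in $Z(v)$, so a suitable sign gives $Z(v)\ge\phi\bar\omega$.

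If $a\notin\{j,k\}$, clearly $g_e(v)=0$. Otherwise we are in the first case with $a=k$. Then $m'=i$, and again $g_e(v)=0$. ∎

**Lemma C.4 (Trades Outweigh Charges).** *Condition on a past for which (7) holds, $L\ge L_0$ and $L\eta_t\le h_0$. For any current debts,*
$$\mathbb E\big[(\Delta\Phi)^+\mathbf 1_{\mathcal C_t}\big]\le\mathbb E\big[(\Delta\Phi)^-\big].$$

*Proof.* Write $\eta=\eta_t$, $H=L\eta$ and $\omega_m=e^{D_m/L}$. Let $P$ be the conditional context law. For $e=(i;j,k)$, let $w_e$ equal $\theta_i/\|\theta_i\|^2$ on arm $j$ and zero elsewhere. Thus $g_e(w_e)=1$ and $\|w_e\|\le1/\phi$.

Say that a context *belongs to* a wall $W$ if the comparison $e$ of $W$ is the only close one and all other estimated signs are those of $W$. A context belongs to at most one wall. If it belongs to $W$, then $\{\mu^0,\mu^1\}=\{\mu^+,\mu^-\}$, where $\mu^\pm$ are the player-optimal stable matchings on the sides $\pm g_e>0$ of $W$.

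*Charges.* Only a charge round can increase $\Phi$. In such a round, (7) gives $|g_e|\le2\eta$. It also shows that each other $g_f$ has its estimated sign and satisfies $|g_f|>(L-1)\eta\ge4\eta/\phi$. Moving to $X-g_e(X)w_e$ preserves these signs and reaches $g_e=0$. So $X$ belongs to a wall $W$ and lies in $W(2\eta,0)$.

It therefore suffices to prove the inequality separately on the contexts belonging to each wall. Fix $W$. If it has no movers, then $\Delta\Phi=0$ on these contexts. Otherwise take $\bar\omega$, $Z$ and $v$ from Lemma C.3, and put $\pi=P(\mathcal C_t\cap W(2\eta,0))$.

Only movers have $J_m\ne0$, and $|J_m|\le2B\le L$. Using $e^y-1\le2y$ on $[0,1]$, the charges at $W$ contribute at most
$$\frac{4NB\bar\omega}{L}\,\pi \tag{9}$$
to the left-hand side.

*Trades.* Take $Q$ from (R2) with $h=2\eta\le\gamma$. Choose a sign $\varsigma\in\{\pm1\}$ such that the restriction $Q'$ of $Q$ to $\{\varsigma Z\ge0\}$ has mass at least $\pi/(2A)$. For $1\le\ell\le\lfloor(L-3)/5\rfloor$, let $Q_\ell$ be the translate of $Q'$ by
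$$\varsigma(\gamma v-5\ell\eta\,w_e).$$
There are at least $L/6$ values of $\ell$. Each translation has norm at most $\gamma+H/\phi\le2\gamma$, so $Q_\ell\le P$. In particular, $Q_\ell$-almost every context obeys Assumption 1, and (7) applies to it. Such a context satisfies
$$-\varsigma g_e\in[(5\ell-2)\eta,\ (5\ell+2)\eta],\qquad s_fg_f>4\gamma\ \ (f\ne e),\qquad\varsigma Z\ge\bar\omega\Big(\gamma\phi-\frac{2NH}{\phi}\Big).$$

The first relation shows that the $Q_\ell$ are concentrated on disjoint sets. Together with (7), the first two give $-\varsigma\hat g_e\in[2\eta,H]$ and $s_f\hat g_f>H$. Each such context therefore belongs to $W$ and produces a trade round with $\mu^0=\mu^{-\varsigma}$ and $\mu^1=\mu^{\varsigma}$. The third relation and $H\le h_0$ give
$$\sum_m\omega_mJ_m\le-\varsigma Z+N\bar\omega\eta\le-\bar\omega\Big(\gamma\phi-\frac{3NH}\phi\Big)\le-\frac{\bar\omega\gamma\phi}2 .$$
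Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\Phi(D+J)-\Phi(D)\le-\frac{\bar\omega\gamma\phi}{2L}+\frac{4NB^2\bar\omega}{L^2}\le-\frac{\bar\omega\gamma\phi}{4L}.$$
The algorithm accepts all these trades. They contribute at least
$$\frac L6\cdot\frac\pi{2A}\cdot\frac{\bar\omega\gamma\phi}{4L}=\frac{\bar\omega\gamma\phi}{48A}\,\pi$$
to the right-hand side. This is at least (9), because $L\ge L_0$. ∎

## Appendix D. Proof of Theorem 4.2

Use the arm rankings and reward noise of Appendix B. Perturb the base contexts
$$(1,1,0,0),\qquad(1,0,0,0),\qquad(0.1,0,0,0)$$
as in Remark 4.1, with $\sigma=0.01/(\rho+1)\le1/400$. The perturbation has norm at most $0.01$, and $1/r=O(\log T)$.

Let $\theta_1=\frac12(1,\alpha,0,0)$, where $\alpha\in\{0,\alpha_1\}$ and $\alpha_1=1/(10\sqrt T)$. For (a), take $\theta_2=\frac12(1,0,1,0)$ and $\theta_3=\frac12(1,0,0,1)$. Remark 4.2 then bounds $\kappa$ below by an absolute constant. For (b), take $\theta_2=\theta_3=\theta_1$.

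Every player values $a_1$ and $a_2$ at least $0.49$, and values $a_3$ between $0.04$ and $0.06$. In the benchmark, $p_1$ receives its favorite arm. If that is $a_1$, then $p_3$ receives $a_2$. Otherwise $p_2$ receives $a_1$. The remaining player receives $a_3$.

Raising $\alpha$ from $0$ to $\alpha_1$ can change the favorite of $p_1$ only from $a_2$ to $a_1$. Call a round *pivotal* if it does. This happens whenever the first coordinate of $x_1-x_2$ lies in $(-0.98\alpha_1,0)$. Before truncation, that coordinate has law $\mathcal N(0,2\sigma^2)$. For large $T$, a round is therefore pivotal with probability at least $\alpha_1/(4\sigma)\ge10/\sqrt T$. With probability at least $0.9$, there are at least $5\sqrt T$ pivotal rounds.

The two values of $\alpha$ change each mean reward by at most $\alpha_1$. The Kullback–Leibler divergence between the two transcript laws $\mathbb P_0,\mathbb P_1$ is thus at most $3T\alpha_1^2/2=0.015$. By Pinsker's inequality, their total variation distance is below $0.1$. Consequently, if transcript events $E_0,E_1$ cover the event of at least $5\sqrt T$ pivotal rounds, then
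$$\max\{\mathbb P_0(E_0),\mathbb P_1(E_1)\}\ge0.4. \tag{10}$$

(a) In a pivotal round, some player receives neither $a_1$ nor $a_2$. If it is $p_1$ or $p_2$, that player loses at least $0.4$ under $\alpha=0$. If it is $p_3$, it loses at least $0.4$ under $\alpha=\alpha_1$. Apply (10) to the events that these respective cases occur at least $2.5\sqrt T$ times.

(b) Evaluate $\mathcal R_3(T)$ on the same transcript under both parameter values. With at least $5\sqrt T$ pivotal rounds, the value under $\alpha_1$ exceeds the value under $0$ by at least
$$0.4\cdot5\sqrt T-2\alpha_1T=1.8\sqrt T.$$
By (10), under one of the two values, $|\mathcal R_3(T)|\ge0.9\sqrt T$ with probability at least $0.4$. Utilities are positive and common to all players, so $\sum_i\mathcal R_i(T)\ge0$. Hence $\max_i\mathcal R_i(T)\ge|\mathcal R_3(T)|/2$, which proves the claim. ∎

## Appendix E. Technical Lemmas

**Lemma E.1 (Confidence Ellipsoid; Abbasi-Yadkori et al., 2011, Theorem 2).** *Under Assumption 1, for each player $i$, with probability at least $1-\delta$, all $t\le T$ satisfy*
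$$\|\hat\theta_i(t)-\theta_i\|_{V_i(t)}\le1+R\sqrt{d\log\big((1+TB^2)/\delta\big)}.$$

**Lemma E.2 (Matrix Chernoff Bound; Tropp, 2011, Theorem 3.1).** *Let $Z_1,\dots,Z_n$ be adapted positive semidefinite matrices of dimension at most $d$, with $Z_t\preceq bI$. If $\sum_t\mathbb E[Z_t\mid\mathcal F_{t-1}]\succeq aI$ almost surely, then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_tZ_t\Big)\le a/2\Big)\le d\,e^{-a/(8b)}.$$

**Lemma E.3.** *Let $Y_1,\dots,Y_n\in[0,b]$ be adapted. With probability at least $1-\delta$,*
$$\sum_tY_t\le2\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]+b\log(1/\delta).$$

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{t'\le t}(Y_{t'}-2\mathbb E[Y_{t'}\mid\mathcal F_{t'-1}])/b\big)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma E.4 (Gale and Shapley, 1962; Dubins and Freedman, 1981; Roth, 1982).** *With strict preferences, player-proposing deferred acceptance returns a stable matching that every player weakly prefers to every other stable matching. No player can obtain a strictly preferred arm by changing only its own reported ranking.*
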